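# Selecting Imperfect Concepts in Reinforcement Learning: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based policies act on predicted concepts, and a trained predictor repeats its mistake whenever a state recurs. Existing bounds for concept selection do not cover such errors. We determine how much reward a set of imperfect concepts can guarantee by viewing the agent as a random walk in a random environment. With two actions and unit stakes, the minimax per-step loss over all compatible Markov decision processes is exactly $1-e^{-H}$. Here $H$ is the order-$1/2$ Rényi entropy of the optimal action given the predicted concepts, under a least favorable prior. With $A$ actions, the formula holds within a factor $A$. Sampling from the square root of the posterior is optimal for two actions, whereas sampling from the posterior itself is, in the worst case, no better than acting at random. We then give a polynomial-time algorithm that, for $n$ abstract states, selects $O(k\log n/\eta)$ concepts and matches the best $k$ concepts under this formula within a factor $1+\eta$. The logarithm is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also prove bounds for agents with memory, test-time interventions, and correlated errors.

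## 1 Introduction

A concept-based model predicts a few human-readable features of its input and decides from those features alone (Koh et al., 2020). Raman, Milani and Fang (2026) asked how to choose these concepts in reinforcement learning. For perfect predictors, they bound the performance of their DRS algorithm through state abstraction. For imperfect predictors, they show that adversarial errors rule out a small abstraction error, and they propose a heuristic, DRS-log, for random errors. This leaves open what a set of imperfect concepts is worth and how to find a good one.

The difficulty is that prediction errors persist. If a predictor misreads a wall as a door, the agent walks into the wall, remains in the same state, and misreads it again. The errors thus determine where the agent spends its time, and a predictor that is 95% accurate can be wrong at almost every step.

In this work, we answer both questions for the worst-case environment. We show that the hardest environment is essentially a guessing game, in which the agent stays in place until it finds the right action. This identifies the quantity that selection should minimize. That quantity is a sum over exponentially many predictions and involves a worst-case prior, yet it can be optimized with the same logarithmic overhead as set cover.

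**Contributions:** We (i) characterize the minimax loss of every set of imperfect concepts, exactly for two actions and within a factor $A$ in general; (ii) show that memory improves this loss by at most a logarithmic factor for fixed $A$; (iii) give an efficient selection algorithm whose overhead has optimal order; and (iv) prove guarantees under test-time intervention and correlated errors.

## 2 Preliminaries

**Reinforcement Learning.** We consider finite MDPs $(\mathcal S,\mathcal A,P,R,\gamma)$ with $\gamma\in(0,1)$, an initial distribution, and $A=|\mathcal A|\ge2$ actions. Let $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. The *loss* of an agent is $1-\gamma$ times its shortfall in expected return. By the performance difference identity (Kakade and Langford, 2002),

$$\mathrm{loss}=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\,\mathrm{gap}(s_t,a_t).$$

**Concept-Based Models.** There is a bank of $K$ binary concepts, from which we select $\mathbf c\subseteq[K]$. A predictor assigns a vector $y_s\in\{0,1\}^{\mathbf c}$ to each state $s$. A *policy* plays $a$ at $s$ with probability $\pi(a\mid y_s)$.

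**Guessing.** The conditional Rényi entropy of order $1/2$ is

$$H_{1/2}(a\mid y)=\ln\sum_y\Big(\sum_a\sqrt{\mathbb P(a,y)}\Big)^2 .$$

It governs the expected number of guesses needed to find $a$ after seeing $y$ (Arıkan, 1996).

## 3 Valuing Imperfect Concepts

We first describe the setting, then define the guessing error of a concept set, and then show that it determines performance.

### 3.1 Problem Setting

The input is a table of $n$ abstract states, which we call *types*. Type $z$ has concept values $c_1(z),\dots,c_K(z)$, an action $a_z$, and a *stake* $\Delta_z>0$. Every action occurs as some $a_z$.

An *environment* is any finite MDP whose states have types $z(s)$ such that $a_{z(s)}$ is optimal at $s$ and all gaps at $s$ are at most $\Delta_{z(s)}$. Its size, dynamics and discount are unrestricted. Any given MDP can be described in this way by making each state its own type and discarding unused actions.

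As in Raman et al. (2026), the predictor of concept $j$ is wrong on a fixed set of states and has accuracy $\delta_j\in[1/2,1)$. We draw these sets at random: each state belongs to the error set of concept $j$ independently with probability $1-\delta_j$. Thus $y_s$ is drawn once, from a product distribution $W_{z(s)}$, and is the same at every visit. We write $\mathbb E_z$ for expectation over $y\sim W_z$. Sections 3.3 and 4.3 relax independence.

**Example 3.1.** Take two types with unit stakes and one concept that equals the optimal action, with $\delta=0.95$. Suppose there are many states, the right action moves to a random state, and the wrong action stays in place. At $\gamma=0.99$, following the prediction has loss $0.84$. Following it with the calibrated probability $0.95$ has loss $0.46$. Following it with probability $0.81$ has loss $0.30$.

**Objective.** Let $L(\pi)$ be the supremum over environments of the loss of $\pi$, averaged over the predictor. Let $L^*(\mathbf c)=\inf_\pi L(\pi)$. We aim to compete with $\min_{|\mathbf c|\le k}L^*(\mathbf c)$.

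### 3.2 Defining Guessing Error

If a policy repeatedly guesses the action at a state of type $z$, its expected number of wrong guesses is

$$\rho_z(\pi)=\mathbb E_z\big[1/\pi(a_z\mid y)\big]-1 .$$

**Definition 3.2 (Square-Root Policies).** A *prior* is a nonzero vector $\mu\ge0$ indexed by types. Set

$$M_a(y)=\sum_{z:\,a_z=a}\mu_zW_z(y),\qquad \pi_\mu(a\mid y)\propto\sqrt{M_a(y)} .$$

The policy $\bar\pi_\mu$ first raises every weight $\sqrt{M_a(y)}$ below the second largest to that level, and then normalizes. For two actions, $\bar\pi_\mu=\pi_\mu$.

**Definition 3.3 (Guessing Error).** With the convention $\infty/\infty=1$, let

$$\ell(\mathbf c,\mu)=\max_z\ \Delta_z\frac{\rho_z(\pi_\mu)}{1+\rho_z(\pi_\mu)},\qquad \ell(\mathbf c)=\inf_\mu\ell(\mathbf c,\mu).$$

A concept $j$ *separates* $z,z'$ if $c_j(z)\ne c_j(z')$. We use the Bhattacharyya coefficients

$$\beta_j=2\sqrt{\delta_j(1-\delta_j)},\qquad B_{\mathbf c}(z,z')=\sum_y\sqrt{W_z(y)W_{z'}(y)}=\prod_{j\in\mathbf c\text{ separating }z,z'}\beta_j .$$

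### 3.3 Benefits of Low Guessing Error

**Worst-Case Performance.** We first reduce the supremum over environments to a problem in $A$ variables.

**Proposition 3.4.** *For every policy,*

$$L(\pi)=\max_z\ \sup_{b\in(0,1]^{A}}\ \Delta_z\,\frac{\mathbb E_z\big[(1-\pi(a_z\mid y))/\langle\pi(\cdot\mid y),b\rangle\big]}{\mathbb E_z\big[1/\langle\pi(\cdot\mid y),b\rangle\big]} .$$

Intuitively, $b_a$ is the chance that action $a$ takes the agent away from a state for good. The proof adapts an argument of Kalikow (1981). All proofs are in Appendix A.

Our main characterization follows. Let $\kappa=1$ if $A=2$, and $\kappa=A$ otherwise.

**Theorem 3.5.** *Every concept set satisfies $\ell(\mathbf c)\le L^*(\mathbf c)\le\kappa\,\ell(\mathbf c)$. More precisely:*

*(a) For every prior, $L(\bar\pi_\mu)\le\kappa\,\ell(\mathbf c,\mu)$.*

*(b) For every $\lambda<\ell(\mathbf c)$ and $\xi>0$, there is one environment in which, with probability at least $1-\xi$ over the predictor, all policies have loss greater than $\lambda$.*

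*(c) With unit stakes, $\ell(\mathbf c)=1-\exp\big(-\max_\mu H_{1/2}(a_z\mid y)\big)$, where $\mu$ ranges over distributions, $z\sim\mu$ and $y\sim W_z$.*

The policy in (a) needs no knowledge of the dynamics or the horizon. The lower bound in (b) covers policies trained on the environment with the realized predictor.

In Example 3.1, $L^*=\beta/(1+\beta)$, so a small error rate $p$ costs about $2\sqrt p$. This changes which concepts should be selected. Two such concepts with accuracy $0.95$ have $L^*=0.160$, and one with accuracy $0.99$ has $L^*=0.166$. Their one-step classification errors, 5% and 1%, rank them the other way.

The two standard ways of turning a classifier into a policy both fail, however many concepts are selected and however accurate they are.

**Corollary 3.6.** *With unit stakes, every deterministic policy has $L=1$. For every positive prior, the posterior policy $\pi(a\mid y)\propto M_a(y)$ has $L\ge1-1/A$, which is the loss of uniformly random play.*

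**Limits of Memory.** An agent with memory might notice that it is stuck. In the worst case, this helps little.

**Theorem 3.7.** *Assume unit stakes and write $\ell=\ell(\mathbf c)$. There is an environment in which, with probability at least $0.99$ over the predictor, every agent that acts on its entire history of predictions and actions has loss at least $\ell/(6A\ln(2A/\ell))$.*

**Test-Time Intervention.** Let $\pi^\circ$ draw a type $z'$ with probability proportional to $\sqrt{W_{z'}(y)}$ and play $a_{z'}$. This policy has a pairwise guarantee that survives dependent errors and corrections.

**Theorem 3.8.** *Suppose only that each prediction of concept $j$ is wrong with probability at most $1-\delta_j$ given all other predictions. A user corrects the concepts $I(s)\subseteq\mathbf c$ at state $s$, where the sets $I(s)$ are fixed in advance and unknown to the policy. In every environment, the expected loss of $\pi^\circ$ is at most*

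$$\max_s\sum_{z'}\mathrm{gap}(s,a_{z'})\prod_{j\in\mathbf c\text{ separating }z(s),z'}\beta_{s,j},\qquad \beta_{s,j}=\begin{cases}\beta_j/(2\delta_j)&j\in I(s),\\ \beta_j&j\notin I(s).\end{cases}$$

Corrections can only lower this bound. The theorem also shows how to repair DRS-log, which minimizes $\sum_{s,s'}D_{s,s'}\prod_j2\delta_j(1-\delta_j)$. Here $D_{s,s'}=\max_a|Q^*(s,a)-Q^*(s',a)|$, and the product runs over selected concepts that separate the pair. An action optimal at $s'$ has gap at most $2D_{s,s'}$ at $s$. So once $2\delta_j(1-\delta_j)$ is replaced by $\beta_j$, twice that objective is a valid bound on the loss.

## 4 Concept Selection Algorithm

Separating pairs of types is not enough to minimize $\ell$, because one type can be slightly confusable with many others. We therefore search for a prior on which the current concepts fail, and favor the concepts that resolve its confusions.

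### 4.1 Selection by Reweighting

Fix a target loss $\lambda\in(0,\max_z\Delta_z)$ and a tolerance $\eta\in(0,1]$. Only types in $\mathcal Z_\lambda=\{z:\Delta_z>\lambda\}$ can miss the target. Such a type meets it when

$$\rho_z\le\tau_z:=\lambda/(\Delta_z-\lambda).$$

Priors in this section are supported on $\mathcal Z_\lambda$, and we write $\|\mu\|=\sum_z\mu_z\tau_z$. A *conflict* is an ordered pair of types in $\mathcal Z_\lambda$ with different actions. Its *confusion* under $(\mathbf c,\mu)$ is

$$J(z,z')=\sum_y\frac{\mu_zW_z(y)\,\mu_{z'}W_{z'}(y)}{\sqrt{M_{a_z}(y)M_{a_{z'}}(y)}} .$$

**Test($\mathbf c$).** Start from $\mu_z=1/\tau_z$. While $\|\mu\|<2n/\eta$, estimate $\rho_z(\pi_\mu)/\tau_z$ within $\eta$ for each $z\in\mathcal Z_\lambda$. If all estimates are at most $1+7\eta$, *accept* with $\mu$. Otherwise, multiply $\mu_z$ by $1+\eta$ for one type with a larger estimate. If the loop ends, *reject* with $\mu$.

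**Square-Root Selection (SRS).** Let $m=16k\ln(12n^3)/\eta$, and give each concept weight $u_j=1$.

1. *Cover.* Use a covering integer program to find $\mathbf c_0$ of size $O(k\log n)$ with $B_{\mathbf c_0}(z,z')\le3\sqrt{\tau_z\tau_{z'}}$ for all conflicts. Fail if none is found.
2. *Sample.* Put each $j\notin\mathbf c_0$ into a set $\mathbf r$ independently with probability $q_j=\min(1,mu_j/\sum_iu_i)$. Let $x(z,z')$ be the sum of $q_j(1-\beta_j)$ over the $j\notin\mathbf c_0$ that separate $z,z'$. Resample until $|\mathbf r|\le2m$ and $\sum_{\text{conflicts}}B_{\mathbf r}(z,z')e^{x(z,z')}\le4n^2$.
3. *Test.* Run Test on $\mathbf c=\mathbf c_0\cup\mathbf r$. If it accepts, return $(\mathbf c,\mu)$.
4. *Reweight.* Let $\nu$ be the distribution on conflicts proportional to $J$. For each $j\notin\mathbf c$, compute $\hat\omega_j\in[0,1]$ within $\eta/(12k)$ of $\omega_j=(1-\beta_j)\,\mathbb P_\nu[j\text{ separates }z,z']$, and multiply $u_j$ by $1+\hat\omega_j$. Fail if there have been more than $16k\ln K/\eta$ rejections. Otherwise go to Step 2.

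We run these steps for $\lambda=(1+\eta)^{-i}\max_z\Delta_z$, $i=1,2,\dots$, stop at the first failure, and output the last success. If the first run fails, we output the empty set and any prior.

**Practical Considerations.** The algorithm trains no policies and never enumerates predictions. It estimates $J$ by sampling from product distributions. Evaluating the final policy takes $O(n|\mathbf c|)$ operations.

### 4.2 Performance Guarantees

**Theorem 4.1.** *For every $k\ge1$ and $\eta\in(0,1]$, SRS with tolerance $\eta/17$ runs in expected time polynomial in the input length and $1/\eta$. With probability at least $0.99$, it returns $(\mathbf c,\mu)$ such that*

$$|\mathbf c|=O\Big(\frac{k\log n}{\eta}\Big),\qquad \ell(\mathbf c,\mu)\le(1+\eta)\min_{|\mathbf c^*|\le k}\ell(\mathbf c^*).$$

*Consequently, $L(\bar\pi_\mu)\le\kappa(1+\eta)\min_{|\mathbf c^*|\le k}L^*(\mathbf c^*)$.*

The guarantee is multiplicative even when the optimal loss is exponentially small. The number of concepts does not depend on that loss, on the accuracies, or on $K$. Its dependence on $n$ has optimal order.

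**Proposition 4.2.** *Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds at most $(1-\epsilon)k\ln n$ concepts with $L^*(\mathbf c)\le2^n\min_{|\mathbf c^*|\le k}L^*(\mathbf c^*)$, even for two actions and unit stakes.*

### 4.3 Concept Predictors with Correlated Errors

Similar states may be misread together. In the *$d$-block model*, the states are partitioned into blocks of size at most $d$. Each $y_s$ has law $W_{z(s)}$, different blocks are independent, and dependence within a block is arbitrary.

**Theorem 4.3.** *Assume unit stakes and the $d$-block model. Suppose a classifier $\hat a(y)$ errs with probability at most $p$ on every type. The policy that gives weight $1$ to $\hat a(y)$ and weight $p^{1/(2d)}$ to each other action has expected loss at most $(A+1)p^{1/(2d)}$ in every environment. Conversely, for the table in Example 3.1 with error rate $p\le1/2$, every policy has worst-case loss at least $p^{1/(2d)}/4$.*

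The exponent interpolates between the square-root law at $d=1$ and, as $d$ grows, the absence of any guarantee that Raman et al. (2026) found for adversarial errors.

## 5 Related Work

**Concept-Based Interpretability.** Raman et al. (2026) introduced the selection problem and the fixed error sets that we study, building on the abstraction bounds of Abel et al. (2016). Their intervention theorem assumes that the ranking of concept sets is preserved across accuracies. Verghese et al. (2026) study harmful partial interventions in supervised models. Theorem 3.8 needs no ranking assumption, although it makes only the bound monotone, not the realized loss.

**Guessing and Persistent Noise.** Singh et al. (1994) showed that memoryless policies can need randomization. Square-root sampling is known to be optimal for memoryless guessing (Hanawal and Sundaresan, 2010; Boztaş, 2012), and Ghosh et al. (2021) use a repeated classification task of this kind to study generalization in RL. What we add is that this game is the worst case among all MDPs, up to the factor $\kappa$. Conditioning on all states but one is the idea behind the auxiliary chain of Kalikow (1981), and expected odds govern the speed of one-dimensional walks in Solomon (1975). Boczkowski et al. (2021) study permanently noisy advice, including memoryless strategies, for search on trees.

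**Selecting Noisy Tests.** Chen et al. (2017) select noisy tests adaptively under a known prior. Their overhead is polylogarithmic and grows with the noise, and their comparator must reach a smaller error. They also observe that naive pairwise scores reward pure noise. Our problem is nonadaptive and minimax, so the guarantees are not directly comparable. Our reweighting follows Clarkson (1993) and Brönnimann and Goodrich (1995), and our estimator follows Karp et al. (1989).

## 6 Discussion and Conclusion

When prediction errors persist, the worst-case value of a concept set depends on how many guesses it leaves the agent to make. This determines both how a policy should randomize and which concepts should be selected.

Our benchmark is the worst environment compatible with the table. A particular MDP may be easier, and a different concept set may be best for it. The table must also cover every reachable state. For three or more actions, we do not know whether the factor $A$ can be replaced by a constant. Finally, our results are theoretical, and how closely trained predictors follow these error models remains an empirical question.

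## A Proofs

### A.1 Three Tools

**Occupancy.** Fix the predictor and a policy. Write $\pi_s=\pi(\cdot\mid y_s)$ and $G(s)=\sum_t\gamma^t\mathbb P[s_t=s]$, so that $(1-\gamma)\sum_sG(s)=1$. With $\gamma^\infty=0$, define

$$h_s=\mathbb E\big[\gamma^{\text{time of first visit to }s}\big],\qquad b_{s,a}=1-\mathbb E\big[\gamma^{\text{time of first return to }s}\,\big|\,s_0=s,\ a_0=a\big].$$

Then $b_{s,a}\in[1-\gamma,1]$. Summing over successive returns gives

$$G(s)=h_s/\langle\pi_s,b_s\rangle.\tag{1}$$

Both $h_s$ and $b_s$ depend only on the predictions at states other than $s$.

**Stalling environments.** Fix a distribution $\sigma$ on types and numbers $b_{z,a}\in[1-\gamma,1]$. Create $N$ states of each type. A *restart* draws a type from $\sigma$ and then a uniform state of that type. The process begins with a restart. At type $z$, action $a$ stays in place with probability $(1-b_{z,a})/\gamma$ and otherwise restarts. Its reward is $0$ if $a=a_z$ and $-\Delta_z$ otherwise. Then $V^*=0$, so this is an environment in which every wrong action has gap $\Delta_z$.

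View discounting as termination with probability $1-\gamma$ after each step. A *sojourn* lasts from a restart until the next restart or termination, so it ends after action $a$ with probability $b_{z,a}$. Given the predictor, each sojourn begins with a fresh draw of $(z,y)$ from $\sigma_z\widehat W_z(y)$, where $\widehat W_z$ is the empirical law of the $N$ predictions at type $z$. As $N\to\infty$, $\widehat W_z\to W_z$ in probability.

The *excess* of a sojourn is the sum of $\mathrm{gap}-\lambda$ over its steps. The expected total number of steps is $1/(1-\gamma)$. Hence the loss exceeds $\lambda$ whenever every sojourn has positive expected excess given the past.

**A potential.** Summing over ordered pairs of actions, define

$$\Phi_{\mathbf c}(\mu)=\sum_y\sum_{a\ne a'}\sqrt{M_a(y)M_{a'}(y)}=\sum_y\Big(\sum_a\sqrt{M_a(y)}\Big)^2-\sum_z\mu_z .$$

Cauchy–Schwarz gives $\sum_aM_a(y)/\pi(a\mid y)\ge(\sum_a\sqrt{M_a(y)})^2$. Hence, for every policy,

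$$\sum_{z:\,\mu_z>0}\mu_z\rho_z(\pi)\ge\Phi_{\mathbf c}(\mu).\tag{2}$$

For $\mu_z>0$, direct calculation gives

$$\frac{\partial\Phi_{\mathbf c}}{\partial\mu_z}=\rho_z(\pi_\mu)=\mathbb E_z\sum_{a\ne a_z}\sqrt{\frac{M_a(y)}{M_{a_z}(y)}},\qquad \sum_{z'}J(z,z')=\mu_z\rho_z(\pi_\mu),\qquad\sum_{z,z'}J(z,z')=\Phi_{\mathbf c}(\mu),\tag{3}$$

where sums of $J$ run over conflicts.

**Lemma A.1.** *Test makes $O(n/\eta^2)$ updates. If it accepts, then $\ell(\mathbf c,\mu)\le(1+8\eta)\lambda$. If it rejects, then $\Phi_{\mathbf c}(\mu)\ge(1+\eta)\|\mu\|$.*

*Proof.* Each update raises $\|\mu\|$ by $\eta\mu_z\tau_z\ge\eta$, which bounds their number. On acceptance, $\rho_z\le(1+8\eta)\tau_z$ on $\mathcal Z_\lambda$. The claim on $\ell$ follows because $\Delta_z\tau_z/(1+\tau_z)=\lambda$ and all other stakes are at most $\lambda$.

An updated type has $\rho_z>(1+6\eta)\tau_z$. While $\mu_z$ grows by the factor $1+\eta$, the derivative in (3) falls by a factor of at most $\sqrt{1+\eta}$. So $\Phi_{\mathbf c}$ grows by at least $(1+6\eta)/\sqrt{1+\eta}$ times the growth of $\|\mu\|$. The initial value of $\|\mu\|$ is at most $n$, and at rejection $n\le\eta\|\mu\|/2$. Therefore

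$$\Phi_{\mathbf c}(\mu)\ge\frac{(1+6\eta)(1-\eta/2)}{\sqrt{1+\eta}}\|\mu\|\ge\frac{1+2.5\eta}{\sqrt{1+\eta}}\|\mu\|\ge(1+\eta)\|\mu\|.\qquad\blacksquare$$

### A.2 Proof of Proposition 3.4

Let $\Lambda$ be the right-hand side. Fix an environment and a state $s$, and condition on all predictions except $y_s$. This fixes $h_s$ and $b_s$, and leaves $y_s\sim W_{z(s)}$. By (1),

$$\mathbb E\big[G(s)\langle\pi_s,\mathrm{gap}(s,\cdot)\rangle\big]\le\Lambda\,\mathbb E[G(s)].$$

Summing over $s$ and multiplying by $1-\gamma$ gives $L(\pi)\le\Lambda$.

Conversely, fix $z$ and $b$. Take a stalling environment with the single type $z$ and $1-\gamma\le\min_ab_a$. A sojourn with prediction $y$ has expected length $1/\langle\pi(\cdot\mid y),b\rangle$. Its expected total gap is $\Delta_z(1-\pi(a_z\mid y))$ times that length. By Wald's identity, the loss is the ratio in the proposition with $\widehat W_z$ in place of $W_z$. Let $N\to\infty$. $\blacksquare$

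### A.3 Proof of Theorem 3.5 and Corollary 3.6

**Part (a).** Fix $z$ and $b$, and write $*=a_z$ and $\rho=\rho_z(\pi_\mu)$. Let $e$ be the ratio in Proposition 3.4 for $\bar\pi_\mu$. We must show $e\le\kappa\rho/(1+\rho)$, and may assume $\rho<\infty$. Put

$$X=\max_{a\ne*}\sqrt{M_a(y)/M_*(y)},\qquad t_a=\bar\pi_\mu(a\mid y)/\bar\pi_\mu(*\mid y).$$

Then $\mathbb E_zX\le\rho$, and

$$e=\frac{\mathbb E_z\big[\sum_{a\ne*}t_a/\langle t,b\rangle\big]}{\mathbb E_z\big[\sum_at_a/\langle t,b\rangle\big]} .$$

We use Chebyshev's association inequality: if $D>0$ is a nondecreasing function of $X$, then $\mathbb E[X/D]\le\mathbb E[X]\,\mathbb E[1/D]$.

If $A=2$, then $t=(1,X)$, and $D=\langle t,b\rangle$ is nondecreasing in $X$. So $e/(1-e)=\mathbb E_z[X/D]/\mathbb E_z[1/D]\le\rho$, as required.

For general $A$, let $D=b_*+\min(X,1)\sum_{a\ne*}b_a$. There are two cases:

- If $X\le1$, then $t_a=X$ for all $a\ne*$, and $\langle t,b\rangle=D$.
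- If $X>1$, then $1\le t_a\le X$ for all $a$, and $D=\sum_ab_a$.

In both cases, $D\le\langle t,b\rangle\le D\sum_at_a$ and $\sum_{a\ne*}t_a\le(A-1)X$. Therefore

$$e\le(A-1)\frac{\mathbb E_z[X/D]}{\mathbb E_z[1/D]}\le(A-1)\rho .$$

Finally, $e\le1$ and $\min\{1,(A-1)\rho\}\le A\rho/(1+\rho)$.

**Part (b).** We may assume $\lambda>0$. Choose $\eta$ with $(1+8\eta)\lambda<\ell(\mathbf c)$. By Lemma A.1, Test must reject, so some $\mu$ supported on $\mathcal Z_\lambda$ has $\Phi_{\mathbf c}(\mu)>\|\mu\|$.

Take the stalling environment with $\sigma_z\propto\mu_z/(\Delta_z-\lambda)$ on $\mathcal Z_\lambda$, with $b_{z,a_z}=1$, and with $b_{z,a}=1-\gamma$ otherwise. Under any policy, a sojourn at type $z$ has expected length

$$T_z=\sum_y\frac{\widehat W_z(y)}{1-\gamma+\gamma\pi(a_z\mid y)}$$

and contains at most one correct action. Its expected excess is therefore at least $(\Delta_z-\lambda)T_z-\Delta_z$. The average of this quantity under $\sigma$ is a positive multiple of $\sum_z\mu_z(T_z-1-\tau_z)$.

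Define $\widehat M_a$ from $\widehat W$ as in Definition 3.2. By Cauchy–Schwarz,

$$\sum_z\mu_zT_z\ge\frac{\sum_y\big(\sum_a\widehat M_a(y)^{1/2}\big)^2}{A(1-\gamma)+\gamma} .$$

The right-hand side does not depend on the policy. As $\gamma\to1$ and $N\to\infty$, it converges in probability to $\sum_z\mu_z+\Phi_{\mathbf c}(\mu)>\sum_z\mu_z(1+\tau_z)$. So for suitable $\gamma$ and $N$, with probability at least $1-\xi$, all policies have positive expected excess.

Since losses are nonnegative, (a) and (b) give $\ell\le L^*\le\kappa\ell$.

**Part (c).** Let $\Phi^*>0$ be the maximum of $\Phi_{\mathbf c}$ over distributions, and let $\lambda=\Phi^*/(1+\Phi^*)$. By (2), every policy has $\max_z\rho_z\ge\Phi^*$, so $\ell(\mathbf c)\ge\lambda$. At target $\lambda$, all $\tau_z$ equal $\Phi^*$, so homogeneity gives $\Phi_{\mathbf c}(\mu)\le\|\mu\|$ for every prior. Test therefore accepts for every $\eta$, and $\ell(\mathbf c)\le\lambda$. It remains to note that $1+\Phi_{\mathbf c}(\mu)=e^{H_{1/2}(a_z\mid y)}$ for a distribution $\mu$. $\blacksquare$

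**Corollary 3.6.** In Proposition 3.4, set $b_{a_z}=1$. The ratio is then at least $1-1/\mathbb E_z[1/\langle\pi,b\rangle]$. Letting the other entries of $b$ tend to zero gives $L(\pi)\ge1-1/(1+\rho_z(\pi))$ for every $z$.

All $W_z$ have full support, so a deterministic policy has $\rho_z=\infty$ for some $z$. For the posterior policy with $\sum_z\mu_z=1$, we have $\sum_z\mu_z(1+\rho_z)=\sum_y\sum_a\sum_{a'}M_{a'}(y)=A$. So some type has $1+\rho_z\ge A$. $\blacksquare$

### A.4 Proof of Theorem 3.7

Let the distribution $\mu$ attain $\Phi^*\ge\ell$. Let $w_a$ be the probability of action $a$ under $\mu$, and $P_a$ the law of $y$ given that action. Then

$$\Phi^*=\sum_{a\ne a'}\sqrt{w_aw_{a'}}\sum_y\sqrt{P_a(y)P_{a'}(y)},\qquad\sum_{a\ne a'}\sqrt{w_aw_{a'}}\le A-1 .$$

So two actions of positive probability, say $0$ and $1$, have $B:=\sum_y\sqrt{P_0(y)P_1(y)}>\ell/A$.

Let $f(\theta)=\sum_y\min\{P_0(y)/\theta,\ \theta P_1(y)\}$. Integrating term by term gives $\int_0^\infty f(\theta)\,d\theta/\theta=2B$. Since $f(\theta)\le\min(\theta,1/\theta)$, the range outside $[B/2,2/B]$ contributes at most $B$. Hence some $\theta$ satisfies

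$$f(\theta)\ge\frac{B}{2\ln(2/B)}>3\lambda,\qquad\text{where }\lambda=\frac{\ell}{6A\ln(2A/\ell)} .$$

Exchanging the two actions replaces $\theta$ by $1/\theta$, so we may assume $\theta\le1$.

Take a stalling environment with $1-\gamma\le\theta$. Let $\sigma$ mix the conditional laws of $\mu$ given actions $0$ and $1$ in the ratio $1:\theta$. At every type, let $b_1=\theta$ and $b_a=1$ for $a\ne1$. We compute with $W$ in place of $\widehat W$. The final inequality is strict, continuous in $W$ and independent of the agent, so it persists with probability $0.99$ for large $N$.

Reveal the sojourn boundaries to the agent. Because $b$ does not depend on the type, the posterior of the current type given the history depends only on the current $y$. Let $e_a(y)$ be the posterior probability that $a$ is wrong, and put $v(y)=\min_a(e_a(y)-\lambda)/b_a$.

A step with action $a$ has expected excess at least $b_av(y)$. A sojourn ends exactly once, so given $y$, the sum of $b_{a_t}$ over its steps has expectation $1$. Its expected excess is thus at least $\mathbb E\,v(y)$. Now $e_1=P_0/(P_0+\theta P_1)$, and $e_a\ge\theta P_1/(P_0+\theta P_1)$ for $a\ne1$. Therefore

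$$(1+\theta)\,\mathbb E\,v(y)\ge\sum_y\min\Big\{(1-\lambda)\frac{P_0}{\theta}-\lambda P_1,\ (1-\lambda)\theta P_1-\lambda P_0\Big\}\ge(1-\lambda)f(\theta)-2\lambda .$$

Since $f(\theta)\le1$, this is at least $f(\theta)-3\lambda>0$. $\blacksquare$

### A.5 Proof of Theorem 3.8

Let $y_s$ denote the predictions after correction. Given all other bits, an uncorrected bit is still wrong with probability at most $1-\delta_j$, and a corrected bit is never wrong.

Fix $s$. For any $x\in\{0,1\}^{\mathbf c}$, let $W_x$ be the nominal product distribution centered at $x$. Define

$$F(y)=\sum_{z'}b_{s,a_{z'}}\sqrt{W_{z'}(y)},\qquad O(x)=\mathbb E\Big[h_s\frac{\sqrt{W_x(y_s)}}{F(y_s)}\Big].$$

Write $O(z')$ for the value of $O$ at the concept vector of $z'$. By (1), this is the expected discounted number of steps at $s$ on which the policy draws $z'$. In particular, $O(z(s))\le\mathbb E\,G(s)$.

Suppose $x$ disagrees with $z(s)$ on concept $j$, and let $x'$ be $x$ with that bit flipped. We claim that $O(x)\le\beta_{s,j}O(x')$.

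Condition on all bits except bit $j$ of $y_s$. This fixes $h_s$ and the function $F$. Write $\delta=\delta_j$ and $p=1-\delta$, and let $p'\le p$ be the conditional probability that the bit is wrong. Let $F_0$ and $F_1$ be the values of $F(y_s)$ when it is right and wrong. Flipping the bit changes each term of $F$ by a factor of at most $\sqrt{\delta/p}$, so

$$t:=\frac{p'F_0}{(1-p')F_1}\le\sqrt{p/\delta}.$$

The ratio of the conditional contributions to $O(x)$ and $O(x')$ is

$$\frac{(1-p')\sqrt p/F_0+p'\sqrt\delta/F_1}{(1-p')\sqrt\delta/F_0+p'\sqrt p/F_1}=\frac{\sqrt p+t\sqrt\delta}{\sqrt\delta+t\sqrt p}.$$

This is nondecreasing in $t$. It equals $\beta_j$ at $t=\sqrt{p/\delta}$ and $\beta_j/(2\delta)$ at $t=0$, which proves the claim.

Applying the claim to each separating concept gives $O(z')\le\mathbb E[G(s)]\prod_j\beta_{s,j}$. Multiply by $(1-\gamma)\,\mathrm{gap}(s,a_{z'})$ and sum over $z'$ and $s$. $\blacksquare$

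### A.6 Proof of Theorem 4.1

We analyze tolerance $\eta$ and rescale at the end. Let $\mathbf c^*$ minimize $\ell$ among sets of size at most $k$, where we may assume $k\le K$. We first show that, if all estimates are accurate, SRS succeeds at every target $\lambda>\ell(\mathbf c^*)$.

For such a target, some policy on $\mathbf c^*$ has $\rho_z\le\tau_z$ throughout $\mathcal Z_\lambda$. It is also a policy on any superset of $\mathbf c^*$. So by (2),

$$\Phi_{\mathbf c\cup\mathbf c^*}(\mu)\le\|\mu\|\quad\text{for all }\mathbf c\text{ and all }\mu\text{ supported on }\mathcal Z_\lambda.\tag{4}$$

**The cover exists.** Apply (4) with $\mathbf c=\emptyset$ to the prior with masses $1/\tau_z$ and $1/\tau_{z'}$ on one conflict. This gives $B_{\mathbf c^*}(z,z')\le\sqrt{\tau_z\tau_{z'}}$. So the indicator vector $\chi$ of $\mathbf c^*$ satisfies

$$\sum_{j\text{ separating }z,z'}\chi_j\ln(1/\beta_j)\ge-\tfrac12\ln(\tau_z\tau_{z'})\quad\text{for all conflicts.}$$

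Round the coefficients up and the right-hand sides down to multiples of $1/(K+1)$, and drop rows with nonpositive right-hand side.

Kolliopoulos and Young (2005) give a polynomial-time algorithm for covering integer programs with nonnegative data and upper bounds on the variables. Its output is feasible, and its approximation ratio is logarithmic in the number of rows. It therefore returns $\mathbf c_0$ of size $O(k\log n)$. Rounding changes each row by at most $1<\ln3$, so Step 1 succeeds. For every $\mathbf c=\mathbf c_0\cup\mathbf r$, Cauchy–Schwarz then gives

$$\sum_{\text{conflicts}}\sqrt{\mu_z\mu_{z'}}\,\frac{B_{\mathbf c}(z,z')}{B_{\mathbf r}(z,z')}\le3\Big(\sum_z\sqrt{\mu_z\tau_z}\Big)^2\le3n\|\mu\| .\tag{5}$$

**Sampling is quick.** We have $\mathbb E|\mathbf r|\le m$. Also $\mathbb E\,B_{\mathbf r}(z,z')=\prod_j(1-q_j(1-\beta_j))\le e^{-x(z,z')}$, where the product runs over separating $j\notin\mathbf c_0$. By Markov's inequality, each attempt in Step 2 succeeds with probability at least $1/4$.

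**A rejection rewards the optimal concepts.** Let $\phi_z(y)=\mu_zW_z(y)/M_{a_z}(y)$. For each $y$, these numbers sum to one over the types with a given action. Let $W'_z$ be the law of the predictions $y'$ of the concepts in $\mathbf c^*\setminus\mathbf c$. By concavity of the square root,

$$\sqrt{M_a(y,y')}\ge\sqrt{M_a(y)}\sum_{z:\,a_z=a}\phi_z(y)\sqrt{W'_z(y')} .$$

Multiply these inequalities for $a$ and $a'$, and sum over $y$, $y'$ and $a\ne a'$. This gives

$$\Phi_{\mathbf c\cup\mathbf c^*}(\mu)\ge\sum_{z,z'}J(z,z')B_{\mathbf c^*\setminus\mathbf c}(z,z')=\Phi_{\mathbf c}(\mu)\,\mathbb E_\nu B_{\mathbf c^*\setminus\mathbf c}.$$

After a rejection, (4) and Lemma A.1 give $\mathbb E_\nu B_{\mathbf c^*\setminus\mathbf c}\le1/(1+\eta)$. Since $1-\prod_j\beta_j\le\sum_j(1-\beta_j)$,

$$\sum_{j\in\mathbf c^*\setminus\mathbf c}\omega_j\ge\eta/2 .\tag{6}$$

**A rejection adds little total weight.** Let $\Gamma_{z,z'}=\sqrt{W_zW_{z'}}/B_{\mathbf c}(z,z')$, which is a product distribution. The definition of $J$ can be rewritten as

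$$J(z,z')=\sqrt{\mu_z\mu_{z'}}\,B_{\mathbf c}(z,z')\ \mathbb E_{y\sim\Gamma_{z,z'}}\sqrt{\phi_z(y)\phi_{z'}(y)} .\tag{7}$$

The last expectation is at most $1$, so (5) gives $\mathbb E_\nu[1/B_{\mathbf r}]\le3n\|\mu\|/\Phi_{\mathbf c}(\mu)\le3n$. Step 2 ensures $e^{x}\le4n^2/B_{\mathbf r}$ on every conflict. By Jensen's inequality, $\mathbb E_\nu x\le\ln(12n^3)$.

Let $U=\sum_iu_i$. A concept $j\notin\mathbf c$ was not sampled, so $q_j<1$ and hence $q_j=mu_j/U$. Therefore

$$\sum_{j\notin\mathbf c}\frac{u_j}{U}\,\omega_j=\frac1m\sum_{j\notin\mathbf c}q_j\omega_j\le\frac{\mathbb E_\nu x}{m}\le\frac{\eta}{16k}.\tag{8}$$

**There are few rejections.** By (6) and the inequality $\ln(1+\omega)\ge\omega/2$ on $[0,1]$, each rejection raises $\sum_{j\in\mathbf c^*}\ln u_j$ by at least $\frac12(\frac\eta2-\frac\eta{12})=\frac{10\eta}{48}$. By (8), it raises $k\ln U$ by at most $\frac\eta{16}+\frac\eta{12}=\frac{7\eta}{48}$. These two quantities start at $0$ and $k\ln K$, and the first never exceeds the second. So there are at most $16k\ln K/\eta$ rejections, and SRS succeeds.

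**The estimates are cheap.** Estimate each expectation in (7) within $\zeta=\eta^2/(72kn^2)$ by sampling. The integrand lies in $[0,1]$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $0.99$. By (5), the total error in $J$ is then at most $3\zeta n\|\mu\|$.

Within Test, $\mu_z\tau_z\ge1$ and $\|\mu\|\le4n/\eta$. So (3) yields $\rho_z/\tau_z$ within $12\zeta n^2/\eta\le\eta$. After a rejection, $\sum J\ge\|\mu\|$, so normalizing yields $\nu$ within $6\zeta n\le\eta/(12k)$ in $\ell_1$ norm. This gives the required accuracy for every $\omega_j$.

**The outer loop.** If $\lambda<\frac16\min_z\Delta_z\prod_{j\le K}\beta_j$, then $3\tau_z<\prod_{j\le K}\beta_j$ for all $z$, and Step 1 fails. So only polynomially many targets are tried. The first failure has $\lambda\le\ell(\mathbf c^*)$. By Lemma A.1, the output satisfies

$$\ell(\mathbf c,\mu)\le(1+8\eta)(1+\eta)\,\ell(\mathbf c^*)\le(1+17\eta)\,\ell(\mathbf c^*).$$

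This also holds if the first run fails, because $\ell(\mathbf c,\mu)\le\max_z\Delta_z$ always. The output has at most $|\mathbf c_0|+2m=O(k\log n/\eta)$ concepts. Rescaling $\eta$ and applying Theorem 3.5 completes the proof. $\blacksquare$

### A.7 Proof of Proposition 4.2

For every $\epsilon>0$, approximating set cover on $n$ elements within $(1-\epsilon)\ln n$ is NP-hard (Dinur and Steurer, 2014).

Given an instance with $n-1$ elements, create one concept per set, with accuracy $1-2^{-6n}$. Create one type with action $0$ and all concepts equal to zero. For each element, create a type with action $1$ whose concepts indicate the sets containing it.

If $\mathbf c$ is a cover, Theorem 3.8 gives $L^*(\mathbf c)\le n2^{1-3n}$. Otherwise, two types with different actions have the same law $W$, and Proposition 3.4 with $b=\mathbf 1$ gives $L^*(\mathbf c)\ge1/2$. The ratio of these bounds exceeds $2^n$ for $n\ge2$. So the algorithm must return a cover whenever one of size $k$ exists. Trying every $k$ approximates set cover within $(1-\epsilon/2)\ln(n-1)$ for large $n$. $\blacksquare$

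### A.8 Proof of Theorem 4.3

**Upper bound.** Let $q=p^{1/(2d)}$. If $dp>1/2$, then $q>(2d)^{-1/(2d)}>1/3$ and the bound is trivial. So assume $dp\le1/2$.

For states $s\ne t$, splitting the trajectory at its visits to $t$ gives

$$G(s)=G_0+G(t)\langle\pi_t,\alpha\rangle .$$

Here $G_0$ counts discounted visits to $s$ before $t$ is first reached, and $\alpha_a$ counts them during one excursion from $t$ that starts with action $a$. Both are nonnegative and do not depend on $\pi_t$. Changing the classifier's output at $t$ changes each entry of $\pi_t$ by a factor in $[q,1/q]$. By (1), it multiplies $G(t)$ by at most $q^{-1}$, and hence $G(s)$ by at most $q^{-2}$.

Let $G'(s)$ be the occupancy after correcting the classifier on the whole block of $s$. Changing one state at a time gives $G(s)\le q^{1-2d}G'(s)$. Moreover, $G'(s)$ is independent of the predictions in that block. It equals $G(s)$ when the classifier is right on the whole block, which has probability at least $1/2$. Hence

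$$\mathbb E\big[G(s)\mathbf 1\{\hat a(y_s)\ne a_{z(s)}\}\big]\le pq^{1-2d}\,\mathbb E\,G'(s)\le2q\,\mathbb E\,G(s).$$

Where the classifier is right, the policy errs with probability at most $(A-1)q$. Summing over $s$ bounds the loss by $(A+1)q$.

**Lower bound.** Let $o=(p/(1-p))^{1/(2d)}$, so that $p^{1/(2d)}\le o\le1$. Suppose that for some prediction $y$, the odds of playing $1-y$ exceed $o$. A one-state environment with optimal action $y$ and gap $1$ then has loss at least $(1-p)\,o/(1+o)\ge o/4$.

Otherwise, take $N$ blocks, each a path $s_1,\dots,s_d$ of states with optimal action $0$. Each block is entirely misread with probability $p$ and entirely correct otherwise. The dynamics are as follows:

- Action $1$ has reward $-1$ and moves from $s_i$ to $s_{\min(i+1,d)}$.
- Action $0$ has reward $0$ and moves from $s_i$ to $s_{i-1}$, where $s_0$ means the first state of a uniformly random block. At $s_d$, it moves only with probability $1/T$ and otherwise stays.

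The odds $X$ of playing action $1$ are at most $o$ in a correct block and at least $1/o$ in a misread block. If the latter odds are infinite, the agent is eventually trapped whenever a misread block exists, and the loss approaches $1$.

If they are finite, equate the expected crossings of each edge in the two directions. Per entry into a block, the expected time is $X^{i-1}(1+X)$ at $s_i$ for $i<d$, and $TX^{d-1}(1+X)$ at $s_d$. Let $\gamma\to1$, then $N\to\infty$, then $T\to\infty$. By the renewal–reward theorem, the limiting ratio of time in misread blocks to time in correct blocks is at least

$$\frac p{1-p}\cdot\frac{o^{1-d}(1+1/o)}{o^{d-1}(1+o)}=o .$$

The agent thus spends at least an $o/2$ fraction of its time in misread blocks, where it errs with probability at least $1/2$. Its worst-case loss is at least $o/4$. $\blacksquare$
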